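\documentclass{llncs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}
\newcommand{\none}{\mathit{none}}
\begin{document}

\title{From One Smallest Search Tree\\ to the Power of Backjumping without Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
A short proof is given of a theorem of Dershowitz and Nadel on SAT solvers without clause recording or restarts. In their model, a solver using either Non-Chronological Backtracking or 1UIP-based Conflict-Directed Backjumping needs, with optimal choices, exactly as many decisions as a shortest tree-like resolution refutation has steps. No combination of these techniques with Boolean Constraint Propagation needs fewer. All the optimal runs are read off one smallest search tree. Passing a literal down to the left child rules out one kind of jump, and passing a literal down to the right child rules out the other.
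\end{abstract}

\section{Introduction}

A SAT solver decides whether a formula in conjunctive normal form (CNF) has a satisfying assignment. Most complete solvers descend from the backtracking procedure DLL~\cite{dll}, by way of GRASP~\cite{grasp} and Chaff~\cite{chaff}. Dershowitz and Nadel~\cite{DN} separated such a solver into a \emph{SAT Solver Skeleton (SSS)} and four independent enhancements: (1) Boolean Constraint Propagation (BCP); (2) Non-Chronological Backtracking (NCB); (3) 1UIP-based Conflict-Directed Backjumping (CDB); and (4) Conflict Clause Recording. With clause recording and restarts, solvers polynomially simulate general resolution~\cite{PD}. This paper concerns solvers with neither.

A solver becomes a proof system when its choices of decision literals and falsified clauses are left free. The size of a run is its number of decisions, flips not being counted. The size of a \emph{tree-like resolution (TLR)} refutation is its number of resolution steps. Write $Q\lesssim P$ if, on every unsatisfiable CNF formula without the empty clause, the minimum size in $Q$ is at most the minimum size in $P$. Write $P\sim Q$ if the two minima always agree. The main result of~\cite{DN}, stated there as Propositions 2, 5, 6 and 7, is the following.

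\begin{theorem}\label{th:main}
$\mathrm{TLR}\sim\mathrm{DLL}\sim\mathrm{SSS}\sim\mathrm{SSS{+}NCB}\sim\mathrm{SSS{+}CDB}$. Moreover, $\mathrm{DLL}\lesssim\mathrm{SSS}{+}E$ for every $E\subseteq\{\mathrm{BCP},\mathrm{NCB},\mathrm{CDB}\}$.
\end{theorem}

The correspondence between DLL and TLR is classical; see Buss, Hoffmann and Johannsen~\cite[Sect.~4.1]{BHJ}, and Tseitin~\cite{tseitin} for the removal of repeated variables. Chen and van Beek~\cite{CvB} showed that, under a suitable variable ordering, plain backtracking does as well as Prosser's backjumping~\cite{prosser} for constraint satisfaction. The difficulty particular to Theorem~\ref{th:main} lies in the other direction. The jumps of NCB and CDB are compulsory and may throw away useful work, so one has to show that they need not cost even one decision.

The only earlier proof of this that we know is the one in~\cite{DN}. It relates TLR, SSS and DLL by three simulations, one of which repairs a resolution refutation in four stages. For CDB it then edits an optimal run repeatedly. Each round finds the first jump, exchanges two subtrees, and argues that the new run is valid and has acquired no new jump.

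We keep three ideas from that proof: counting resolution steps against decisions, looking for a run without jumps, and using the freedom to visit two subtrees in either order. Our contribution is an explicit order, fixed before the solver starts. It rests on the fact that each literal of a resolvent occurs in a premise:
\begin{itemize}
\item for NCB, visit \emph{first} a premise that mentions the latest assignment;
\item for CDB, visit \emph{last} a premise that mentions the latest unflipped decision.
\end{itemize}
Thus no run is ever edited. The repair of refutations also disappears, because we minimize over search trees, whose inner nodes carry no clauses. In addition, the first rule fills a gap in the treatment of NCB in~\cite{DN}, explained in Sect.~\ref{sec:ncb}. No outside result is used.

Section~\ref{sec:def} fixes notation, and Sect.~\ref{sec:sss} describes the skeleton. Section~\ref{sec:power} proves the theorem and, for completeness, the two bounds of~\cite{DN} on the cost of BCP. Section~\ref{sec:concl} concludes.

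\section{Definitions}\label{sec:def}

A \emph{clause} is a set of literals. Throughout, $\alpha$ is an unsatisfiable finite set of clauses that does not contain the empty clause $\square$. If $\ell\in A$ and $\lnot\ell\in B$, the \emph{resolvent} of $A$ and $B$ on $\ell$ is $(A\setminus\{\ell\})\cup(B\setminus\{\lnot\ell\})$. A \emph{TLR refutation} is a binary tree with clauses of $\alpha$ at the leaves, a resolvent of the two children at each inner node, and $\square$ at the root.

A sequence of literals \emph{falsifies} a clause if it contains the negation of every literal of the clause. It is an \emph{assignment} if no variable occurs in it twice. Every resolvent that we construct is falsified by an assignment, so it does not matter whether tautological resolvents are permitted.

A \emph{search tree} is a finite binary tree labeled as follows. The two edges below each inner node carry complementary literals. Each leaf $u$ carries a clause of $\alpha$ falsified by $\rho_u$, where $\rho_u$ denotes the sequence of literals on the path from the root to a node $u$. Variables may repeat along a path. The \emph{size} of the tree is its number of inner nodes, and $t$ denotes the least size of a search tree for $\alpha$.

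\emph{DLL} is a recursive procedure, started on the empty assignment. If the current assignment falsifies a clause of $\alpha$, it returns. Otherwise it \emph{decides} a literal on an unassigned variable, recurses, \emph{flips} the literal, and recurses again.

The recursion tree of a DLL run is a search tree of the same size. So is a TLR refutation: at a step on $\ell$ as above, label the edge to $A$ with $\lnot\ell$ and the edge to $B$ with $\ell$. By induction from the root, every clause is then falsified by its path. Hence
\begin{equation}\label{eq:lower}
\text{every DLL run and every TLR refutation has size at least } t.
\end{equation}

\section{The Solver Skeleton and Its Jumps}\label{sec:sss}

SSS keeps an assignment $\ell_1,\dots,\ell_d$, called the \emph{trail}. Each \emph{level} $i\le d$ is \emph{left} (not yet flipped) or \emph{right} (flipped), and each right level has a \emph{parent clause} $P_i$. During backtracking there is also a \emph{backtracking clause} $N$. Algorithm~\ref{alg:sss} lists the four moves.

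\begin{algorithm}[t]
\caption{SSS on an unsatisfiable formula $\alpha$}\label{alg:sss}
\begin{algorithmic}[1]
\STATE $d:=0$; $N:=\none$
\REPEAT
\IF{$N=\none$ and the trail falsifies no clause of $\alpha$}
\STATE \textsc{Decide}: $d:=d+1$; choose $\ell_d$ on an unassigned variable; mark level $d$ left
\ELSIF{$N=\none$}
\STATE \textsc{Conflict}: $N:=$ a clause of $\alpha$ falsified by the trail
\ELSIF{level $d$ is left and $\lnot\ell_d\in N$}
\STATE optionally, replace $N$ by a clause of $\alpha$ falsified by the trail\label{line:opt}
\STATE \textsc{Flip}: $P_d:=N$; $N:=\none$; $\ell_d:=\lnot\ell_d$; mark level $d$ right
\ELSE
\STATE \textsc{Back}: if $\lnot\ell_d\in N$, replace $N$ by the resolvent of $P_d$ and $N$ on $\ell_d$;\\ in either case, discard level $d$ and set $d:=d-1$
\ENDIF
\UNTIL{$d=0$}
\RETURN unsatisfiable
\end{algorithmic}
\end{algorithm}

NCB and CDB are two uses of one further operation. A \emph{jump to level $h$}, where $1\le h\le d$, deletes levels $h,\dots,d-1$, so that the last level becomes level $h$, and marks that level left. The jump is \emph{allowed} if
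\[
\lnot\ell_d\in N\qquad\text{and}\qquad \lnot\ell_h,\dots,\lnot\ell_{d-1}\notin N .
\]
A jump from a left level to itself changes nothing, and we call it \emph{trivial}.

The prefix $\ell_1,\dots,\ell_{d-1}$ never falsifies a clause of $\alpha$. This is true just after \textsc{Decide}, and the other moves and the jumps can only shorten the prefix. Therefore a clause of $\alpha$ falsified by the trail contains $\lnot\ell_d$. In particular, $\lnot\ell_d\in N$ still holds after line~\ref{line:opt}.\footnote{Algorithm~1 of~\cite{DN} arranges the same moves in nested loops: \textsc{Decide} is its lines 5--8, \textsc{Conflict} lines 11 and 15--16, \textsc{Flip} lines 11--14, and \textsc{Back} lines 17--22. It does not test $\lnot\ell_d\in N$ when a conflict directly follows a decision, but we have just seen that this test succeeds. It does not erase $N$ at a flip, but the flip satisfies that clause, so it cannot be selected again. Its test for satisfiability never succeeds on our $\alpha$.}

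\begin{proposition}\label{pr:count}
A completed run of SSS, with allowed jumps inserted at will, makes at least $t$ decisions.
\end{proposition}
\begin{proof}
Each move and each allowed jump preserves two properties: the trail falsifies $N$, if present; and for each right level $i$, we have $\ell_i\in P_i$ and $\ell_1,\dots,\ell_{i-1}$ falsifies $P_i\setminus\{\ell_i\}$. So the run ends with $N=\square$. The derivation of this clause is tree-like, since \textsc{Flip} only moves a clause and a resolution step discards both premises. Each resolution step lowers $d$, and only a decision raises $d$, by one. Thus there are at least as many decisions as resolution steps, and (\ref{eq:lower}) applies.
\qed
\end{proof}

\section{Solvers That Follow a Smallest Tree}\label{sec:power}

Fix a search tree $T$ of size $t$. For each node $u$, let
\[
C_u=\{\lnot\ell \;:\; \ell \text{ occurs in } \rho_u \text{ and } \lnot\ell \text{ occurs at a leaf of the subtree of } u\}.
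\]
This is the clausal form of a conflict set~\cite{prosser}. We show that each of the five systems in Theorem~\ref{th:main} attains the bound $t$ by following $T$.

\subsection{The Power of the Skeleton}

We begin with the classical properties of a smallest tree.

\begin{proposition}\label{pr:tree}
(a) No variable repeats along a path of $T$. (b) If $u$ is an inner node, $\rho_u$ falsifies no clause of $\alpha$. (c) If the edge into $v$ carries $\ell$, then $\lnot\ell\in C_v$. (d) The clauses $C_u$ form a TLR refutation, each step being on the variable of the two edges.
\end{proposition}
\begin{proof}
If (b) failed, $u$ could be made a leaf. Next, let an edge from $u$ to its child $v$ carry $\ell$. If $\ell$ occurred in $\rho_u$, or if $\lnot\ell$ occurred at no leaf of the subtree of $v$, then putting that subtree in place of the subtree of $u$ would give a smaller search tree. Applied to both edges below each inner node, this proves (a) and (c). For (d), note that $C_u$ is the given clause at a leaf and is $\square$ at the root. If $u$ has children $v$ and $w$ along $\ell$ and $\lnot\ell$, then $\lnot\ell\in C_v$ and $\ell\in C_w$ by (c), and $C_u=(C_v\setminus\{\lnot\ell\})\cup(C_w\setminus\{\ell\})$ by (a).
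\qed
\end{proof}

To \emph{order} $T$ is to name one child of each inner node left and the other right; the edges into them are named likewise. SSS is \emph{at} $u$ if its trail is $\rho_u$, with each level left or right as its edge is. We write $(u,N)$ for such a state.

\begin{proposition}\label{pr:walk}
For every ordering of $T$, SSS has a completed run with $t$ decisions in which every state is of the form $(u,\none)$ or $(u,C_u)$.
\end{proposition}
\begin{proof}
By induction on the subtree of $u$, we lead SSS from $(u,\none)$ to $(u,C_u)$ within that subtree, with one decision per inner node and without using line~\ref{line:opt}. At a leaf this is one \textsc{Conflict} move. If $u$ has left child $v$ and right child $w$, take
\[
(u,\none)\xrightarrow{\textsc{Decide}}(v,\none)\leadsto(v,C_v)
\xrightarrow{\textsc{Flip}}(w,\none)\leadsto(w,C_w)
\xrightarrow{\textsc{Back}}(u,C_u),
\]
where $\leadsto$ is the induction hypothesis. \textsc{Decide} applies by Prop.~\ref{pr:tree}(a,b). \textsc{Flip} applies by (c) and stores $C_v$. \textsc{Back} resolves $C_v$ with $C_w$ and yields $C_u$ by (d). Taking $u$ to be the root gives the run.
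\qed
\end{proof}

We call this run the \emph{traversal} of the ordered tree. By Prop.~\ref{pr:tree}(a,b), $T$ is also the recursion tree of a DLL run, and by (d) it gives a TLR refutation. In view of (\ref{eq:lower}) and Prop.~\ref{pr:count}, the minimum size in each of TLR, DLL and SSS is exactly $t$.

\subsection{Boolean Constraint Propagation (BCP)}

A clause is \emph{unit} if one of its literals $m$ is unassigned and all the others are false. BCP restricts the choice of decisions: if $\alpha$ has a unit clause, the solver must decide $\lnot m$ for such a clause, which causes a conflict at once. These steps count as decisions. Theorem~\ref{th:main} needs only this definition; the next proposition recovers Propositions 3 and 4 of~\cite{DN}.

\begin{proposition}\label{pr:bcp}
If $\alpha$ has $n$ variables, DLL+BCP can refute it with at most $n(t+1)$ decisions. For every $k$, there is a formula with $k+2$ variables and $t\le3$ on which DLL+BCP needs more than $k$ decisions.
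\end{proposition}
\begin{proof}
Let an assignment $\rho$ contain $\rho_u$ and leave $r$ variables unassigned, and let the subtree of $u$ have $L$ leaves. We show by induction on $r$ that the call on $\rho$ can be completed with at most $rL$ decisions. If $\rho$ falsifies a clause of $\alpha$, as it must when $r=0$, none is needed. Otherwise, if there is a unit clause, make a forced decision; only its flip needs further work. If there is none, descend from $u$ along edges whose literals are in $\rho$. The descent stops at an inner node with an unassigned variable; decide that variable and apply the hypothesis to both children. In both cases the cost is at most $1+(r-1)L\le rL$. At the root, $r=n$ and $L=t+1$.

For the second claim, take the four clauses of width two on variables $a,b$, and $k$ unit clauses on new variables. Branching on $a,b$ shows that $t\le3$, whereas BCP spends the first $k$ decisions on the new variables.
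\qed
\end{proof}

\subsection{Non-Chronological Backtracking (NCB)}\label{sec:ncb}

NCB acts just before \textsc{Flip}, and jumps to the lowest allowed level. In the optional variant taken from Chaff, it jumps to the lowest allowed left level.\footnote{For this variant we follow the verbal description in~\cite[Sect.~4.3]{DN}. The proof covers every rule that selects an allowed level.}

\begin{proposition}\label{pr:ncb}
SSS+NCB has a completed run with $t$ decisions.
\end{proposition}
\begin{proof}
Let $u$ be an inner node entered by an edge carrying $\ell$. By Prop.~\ref{pr:tree}(c,d), $\lnot\ell$ lies in $C_u$, and hence in the clause of a child of $u$. Make such a child the \emph{left} one. Order the children of the root arbitrarily.

In the traversal, every \textsc{Flip} starts from a state $(v,C_v)$ with $v$ a left child. So either $d=1$ or $\lnot\ell_{d-1}\in N$, and only the trivial jump is allowed. The traversal is therefore a run of SSS+NCB.
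\qed
\end{proof}

The argument in~\cite{DN} asserts that NCB never applies in a shortest SSS run, but this depends on the order. The formula $b\land(a\lor\lnot b)\land\lnot a$ has $t=2$, and deciding $\lnot a$ and then $\lnot b$ gives a shortest SSS run. Its first conflict is in the clause $b$, so NCB would jump over $\lnot a$. Our rule decides $b$ after $\lnot a$, and no jump occurs.

\subsection{1UIP-based Conflict-Directed Backjumping (CDB)}

CDB acts just after \textsc{Back}. If the trail has a left level, let $g$ be the highest one; CDB jumps to $g$ whenever that jump is allowed. When $g<d$, this means that $\ell_d$ is the only literal of levels $g,\dots,d$ whose negation is in $N$, that is, a \emph{unique implication point}.

\begin{proposition}\label{pr:cdb}
SSS+CDB has a completed run with $t$ decisions.
\end{proposition}
\begin{proof}
Let $\lambda(u)$ be the literal on the last left edge of the path to $u$, if there is one. We order $T$ from the root down so that $\lnot\lambda(u)\in C_u$ wherever $\lambda(u)$ is defined. At an inner node $u$ where it is defined, $\lnot\lambda(u)$ lies in the clause of a child, by Prop.~\ref{pr:tree}(d). Make such a child the \emph{right} one. Where it is undefined, order the children arbitrarily. Right children thus inherit the property, and left children have it by Prop.~\ref{pr:tree}(c).

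In the traversal, every \textsc{Back} ends in a state $(u,C_u)$. If $g$ exists, then $\ell_g=\lambda(u)$, so $\lnot\ell_g\in N$. A jump to $g$ is then allowed only if $g=d$, when it is trivial. The traversal is therefore a run of SSS+CDB.
\qed
\end{proof}

\subsection{The Power of a Solver That Records No Clauses}

\begin{proof}[of Theorem~\ref{th:main}]
We have seen that the minimum size in TLR, DLL and SSS is $t$. BCP only restricts decisions, and NCB and CDB only insert allowed jumps. So, by Prop.~\ref{pr:count}, SSS with any combination of them needs at least $t$ decisions. By Props.~\ref{pr:ncb} and~\ref{pr:cdb}, SSS+NCB and SSS+CDB attain this bound.
\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

A smallest search tree is at once a shortest DLL run, a shortest TLR refutation and, in every order, a shortest SSS run. One explicit order leaves NCB nothing to do, and another does the same for CDB. The resulting runs branch on the same variables and meet the same falsified clauses; they differ only in which value is tried first. The two orders may disagree, so for NCB and CDB used together we claim, as does~\cite{DN}, only the lower bound in Theorem~\ref{th:main}.

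\end{document}
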